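# The Query Complexity of Black-Box Attacks Against Random Noise Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) perturbs every query by Gaussian noise of size $\nu$. Qin, Fan, Zha and Wu bounded the number of queries that one zeroth-order attack, with probe size $\mu$, needs to reach a stationary point of the smoothed loss. Their bound grows without limit in the ratio $\alpha=\nu/\mu$. We study the same goal over all adaptive attacks. Let $d$ be the dimension, $\varepsilon$ the relative gradient accuracy, and $r$ the initial gap measured in units of the smoothing radius. We give an attack whose query count is of order
$$\frac{d}{\varepsilon^4}\min\Big\{(1+\alpha^2)\,r,\ 1+\frac r{\varepsilon^2}\Big\}.$$
This saves a factor of at least $d^2$ and stays bounded as $\alpha\to\infty$. We also prove a lower bound for every randomized adaptive attack. In high dimension, with $\alpha\ge1$ and $d^{-1/2}\lesssim r\le1$, the two bounds agree up to universal constants whenever $r\le\varepsilon^2$ or $\alpha\ge1/\varepsilon$. In the remaining case they differ by a factor $O(1/\varepsilon)$, independent of $d$.

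## 1 Introduction

A deployed classifier usually exposes only its scores, and query-based attacks turn small differences between scores into descent directions. RND [1, 2] obstructs them by evaluating the model at a randomly perturbed input.

The main theoretical support for RND is Theorem 1 of Qin et al. [1], a convergence bound that deteriorates as $\alpha=\nu/\mu$ grows. It leaves two questions: **1)** can a better attack avoid this deterioration? **2)** is any slowdown forced on all attacks? An upper bound for one algorithm answers neither.

We answer both for the loss class and stationarity measure used in [1]. The main contributions are three-fold.

- We give a two-query update that improves the bound of [1] by a factor of order at least $d^2\sqrt{1+\alpha^2}$. It also works at $\mu=0$, where the target is the defended loss itself and the bound of [1] is infinite.
- We prove a lower bound for all adaptive attacks, including random search and Expectation Over Transformation (EOT) [3]. The only noise in the replies is the noise that RND injects.
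- We determine the minimax query complexity, without logarithmic losses, in two regimes. For small gaps, the cost of an optimal attack grows as $\alpha^2$ and then saturates. For all gaps in our range, we identify the saturated cost.

## 2 Related Work

**Black-Box Defense.** Byun et al. [2] proposed small input noise as a defense. The analysis in [1] is the work closest to ours. We know of no earlier lower bound for its stationarity problem that covers all attacks.

**Zeroth-Order Upper Bounds.** The proof in [1] follows Nesterov and Spokoiny [4]. For Lipschitz objectives, Lin et al. [5] and Kornowski and Shamir [6] later obtained better rates for Goldstein stationarity. They evaluate one random sample at two points, which RND does not permit. With independent noisy values and a Lipschitz Hessian, Liu et al. [7] obtain $O(d^2\varepsilon^{-9/2})$. Their method builds on Cutkosky et al. [8]. Section 4.3 compares these rates with ours.

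Our estimator uses an independent baseline, as in residual feedback [9], and is controlled by concentration, as in [10]. It is known that the cost of isotropic steps depends on aggregate measures of curvature [11, 12]. Our descent lemma applies this idea to Gaussian smoothings, with no curvature assumption.

**Zeroth-Order Lower Bounds.** Zhang et al. [13] and Xia and Yuan [14] prove joint lower bounds in dimension and accuracy for general stochastic objectives. Their results do not cover RND, where the objective must be a Gaussian smoothing and the noise must come from the input. Indeed, for bounded $\alpha$ and a gap of the order of $\nu$, our upper bound scales as $\sqrt d$, whereas their lower bounds scale as $d$.

Our second construction uses a gated chain in the style of Carmon et al. [15]. As in [14], one family of hidden vectors orders the stages and another makes each stage expensive. Our information bound adapts the integration by parts behind the van Trees inequality [16] and the score attack [17].

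## 3 Preliminaries

### 3.1 Score-based Attacks under RND

Let $f:\mathbb R^d\to\mathbb R$ be the attack loss and $x_0$ the benign input. A query $x$ returns $f(x+\nu v)$, where $\nu>0$ and $v\sim\mathcal N(0,I)$ is fresh and hidden. Vector norms are Euclidean.

**Definition 1.** The Gaussian smoothing of $f$ is $f_\tau(x)=\mathbb E f(x+\tau Z)$, where $Z\sim\mathcal N(0,I)$. For $\mu\ge0$, put $\sigma^2=\mu^2+\nu^2$ and $f_{\mu,\nu}=f_\sigma$.

**Assumption 1.** $f$ is $L$-Lipschitz.

**Assumption 2.** $f_{\mu,\nu}(x_0)-\inf f_{\mu,\nu}\le LR$, where $R>0$.

Theorem 1 of [1] is stated for iterates projected onto a ball of radius $R$. Its proof treats the unprojected update and uses $R$ only to bound the initial gap. With projection, the gradient need not become small, as a linear loss shows. We therefore use the unconstrained formulation of that proof.

### 3.2 Query Complexity

**Definition 2.** For $0<\varepsilon\le1$, let $Q^*$ be the least number of queries with which some randomized adaptive attack outputs $\hat x$ satisfying
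$$\mathbb E\|\nabla f_{\mu,\nu}(\hat x)\|^2\le\varepsilon^2L^2$$
for every $f$ obeying Assumptions 1 and 2.

The attack knows all parameters and may query anywhere. Thus $\mu$ specifies the target, but does not restrict the probes.

**Notations.** We write
$$\alpha=\frac\nu\mu\in(0,\infty],\qquad r=\frac R{\sigma\sqrt d},\qquad U=\frac{d\,r}{\varepsilon^4\big((1+\alpha^2)^{-1}+\min\{r,\varepsilon^2\}\big)}.$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The quantity $U$ has the order displayed in the abstract. With smoothing error $L\mu\sqrt d$ and tolerance $\varepsilon^2L^2$, the query bound of [1] is $O((1+\alpha^2)^{3/2}d^3r\varepsilon^{-4})$.

## 4 Theoretical Analysis of RND Against Optimal Attacks

### 4.1 Upper Bound under the General Non-Convex Case

Our attack optimizes a slightly smoother function than the target, which permits larger probes. It then randomizes its output to return to the target.

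Choose $h\ge0$ with $\lambda^2=\mu^2+h>0$, and put $\tau^2=\sigma^2+h$. For $t=0,\dots,N-1$, draw independent standard Gaussians $u_t,u_t'$ and set
$$g_t=\frac{f(x_t+\lambda u_t+\nu v_t)-f(x_t+\lambda u_t'+\nu v_t')}{\lambda}\,u_t,\qquad x_{t+1}=x_t-\eta g_t\,\mathbb I\{\eta\|g_t\|\le\tau\}.\tag{1}$$
The output is $\hat x=x_J+\sqrt h\,Z$, where $J$ is uniform on $\{0,\dots,N-1\}$ and $Z$ is a fresh standard Gaussian.

**Theorem 1.** *Under Assumptions 1 and 2, let $R_h=R+(\tau-\sigma)\sqrt d$ and $\eta=\frac{\lambda}{4L}\big(R_h/(\tau\sqrt d\,N)\big)^{1/2}$. Then*
$$\mathbb E\|\nabla f_{\mu,\nu}(\hat x)\|^2\le L^2\left[\frac8\lambda\Big(\frac{R_h\tau\sqrt d}{N}\Big)^{1/2}+\frac h{\sigma^2}\right].\tag{2}$$
*Taking $h=\frac12\sigma^2\min\{r,\varepsilon^2\}$ gives $Q^*\le2\lceil1024\,U\rceil$.*

**Remark 1.** Theorem 1 holds for all $d$, $r$ and $\alpha$. Once $\alpha^2\ge1/\min\{r,\varepsilon^2\}$, increasing $\alpha$ changes $U$ by at most a factor of two. **The benefit of a large ratio $\nu/\mu$ therefore saturates.**

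### 4.2 Lower Bound Against Adaptive Attacks

**Theorem 2.** *There are universal $c,C>0$ such that, whenever*
$$\alpha\ge1,\qquad \varepsilon\le c,\qquad d\ge C\varepsilon^{-4}\log(2d),\qquad C/\sqrt d\le r\le1,\tag{3}$$
*we have*
$$Q^*\ge c\,U\min\Big\{1,\ \frac{\varepsilon^2}r+\alpha\varepsilon\Big\}.$$

The condition on $r$ lets $R$ range from a constant multiple of the noise in one coordinate to the norm of the whole noise vector.

**Corollary 1.** *Under (3),*
$$Q^*\asymp\frac d{\varepsilon^4}\min\{\alpha^2r,1\}\quad\text{if }r\le\varepsilon^2,\qquad\qquad Q^*\asymp\frac d{\varepsilon^4}+\frac{dr}{\varepsilon^6}\quad\text{if }\alpha\ge\frac1\varepsilon.$$

The second formula includes $\mu=0$, that is, stationarity of the defended loss $f_\nu$.

**Larger Probes and EOT.** For $r\le\varepsilon^2$, **no attack avoids the factor $\alpha^2$ before saturation.** The hard losses place independent descent directions on different spherical shells. A larger probe lands on another shell and learns about the wrong direction. The attacker can move to that shell, but must then descend farther, which cancels the gain.

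### 4.3 Comparison with Existing Bounds

The middle rows below are our instantiations of general results. They use that $f_\sigma$ has an $O(L/\sigma^2)$-Lipschitz Hessian. Constants are omitted, and $R\ge\sigma$.

| Method | Queries |
|---|---|
| Qin et al. [1] | $(1+\alpha^2)^{3/2}d^3r\varepsilon^{-4}$ |
| Liu et al. [7], applied to noisy values of $f_\sigma$ | $d^{5/2}r\varepsilon^{-9/2}$ |
| Cutkosky et al. [8], given the estimator in (1) with $h=0$ | $(1+\alpha^2)d^{3/2}r\varepsilon^{-7/2}$ |
| Theorem 1 | $d\varepsilon^{-4}\min\{(1+\alpha^2)r,\ 1+r\varepsilon^{-2}\}$ |

Under (3), Theorem 1 improves these three bounds by factors of order at least $d^2$, $d$ and $d^{1/4}$, respectively. For $\varepsilon<d^{-1/2}$, the middle rows can be smaller than ours.

## 5 Conclusion

RND imposes a cost on every adaptive attack, and that cost saturates in $\nu/\mu$. Corollary 1 determines it in two regimes. When both $r>\varepsilon^2$ and $\alpha<1/\varepsilon$, our bounds leave a factor of order $\min\{r/\varepsilon^2,1/(\alpha\varepsilon)\}$, which we have not removed. We claim no lower bound outside (3). As in [1], the guarantees concern stationarity for worst-case Lipschitz losses. They do not certify the predictions of a particular classifier.

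# Supplementary Materials

Section A proves Theorem 1, and Section B proves Theorem 2. We use two standard facts about a standard Gaussian $Z$ [18]. The Poincaré inequality states that $\operatorname{Var}H(Z)\le\mathbb E\|\nabla H(Z)\|^2$. For 1-Lipschitz $H$, concentration gives $\mathbb P(|H(Z)-\mathbb EH(Z)|>t)\le2e^{-t^2/2}$.

## A Proof of Section 4.1

By scaling, take $L=1$. Write $F=f_\sigma$ and $G=f_\tau$.

**Lemma 1.** *If $a$ is a random vector with $\|a\|\le\tau$, then*
$$\mathbb EG(x+a)\le G(x)+\langle\nabla G(x),\mathbb Ea\rangle+\|\mathbb Eaa^\top\|_F/\tau.$$

*Proof.* Define
$$K(Z)=\mathbb E_a\Big[e^{\langle Z,a\rangle/\tau-\|a\|^2/(2\tau^2)}-1-\langle Z,a\rangle/\tau\Big].$$
Then $\mathbb EK=0$. A Gaussian change of measure and the identity $\nabla G(x)=\mathbb E[f(x+\tau Z)Z]/\tau$ give
$$\mathbb EG(x+a)-G(x)-\langle\nabla G(x),\mathbb Ea\rangle=\mathbb E\big[(f(x+\tau Z)-G(x))K(Z)\big].$$
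Let $a'$ be an independent copy of $a$, and let $X=\langle a,a'\rangle/\tau^2\in[-1,1]$. Integrating over $Z$ first,
$$\mathbb EK^2=\mathbb E[e^X-1-X]\le\mathbb EX^2=\|\mathbb Eaa^\top\|_F^2/\tau^4.$$
Since $\operatorname{Var}f(x+\tau Z)\le\tau^2$, Cauchy–Schwarz finishes the proof. □

**Lemma 2.** *Given $x_t$, we have $\mathbb Eg_t=\nabla G(x_t)$ and $\mathbb Eg_tg_t^\top\preceq VI$, where $V=8\tau^2/\lambda^2$.*

*Proof.* The baseline is independent of $u_t$, so Gaussian integration by parts gives the mean. The numerator $W$ in (1) is a centered, $\sqrt2\tau$-Lipschitz function of a standard Gaussian vector. By Poincaré, $\mathbb EW^2\le2\tau^2$ and $\operatorname{Var}(W^2)\le8\tau^2\mathbb EW^2\le16\tau^4$. For a unit vector $\zeta$,
$$\mathbb E[W^2\langle u_t,\zeta\rangle^2]\le\mathbb EW^2+\sqrt{2\operatorname{Var}(W^2)}\le8\tau^2.\qquad\square$$

*Proof of Theorem 1.* Condition on $x_t$ and put $a=x_{t+1}-x_t$. Markov's inequality gives $\mathbb P(\eta\|g_t\|>\tau)\le\eta^2Vd/\tau^2$. Applying Cauchy–Schwarz in each direction,
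$$\big\|\mathbb E[g_t\,\mathbb I\{\eta\|g_t\|>\tau\}]\big\|\le\eta V\sqrt d/\tau.$$
Also $0\preceq\mathbb Eaa^\top\preceq\eta^2VI$, so $\|\mathbb Eaa^\top\|_F\le\eta^2V\sqrt d$. Lemma 1 and $\|\nabla G\|\le1$ yield
$$\mathbb EG(x_{t+1})\le G(x_t)-\eta\|\nabla G(x_t)\|^2+2\eta^2V\sqrt d/\tau.$$
We have $\inf G\ge\inf F$ and $G(x_0)\le F(x_0)+(\tau-\sigma)\sqrt d$. Summing over $t$,
$$\mathbb E\|\nabla G(x_J)\|^2\le\frac{R_h}{\eta N}+\frac{16\eta\tau\sqrt d}{\lambda^2}=\frac8\lambda\Big(\frac{R_h\tau\sqrt d}N\Big)^{1/2}.$$

Next, $\nabla^2F(x)=\mathbb E[\nabla f(x+\sigma Z)Z^\top]/\sigma$. Bessel's inequality for the orthonormal variables $Z_1,\dots,Z_d$ gives $\|\nabla^2F\|_F\le1/\sigma$. Since $\mathbb E\nabla F(x+\sqrt hZ)=\nabla G(x)$, applying Poincaré to each coordinate gives
$$\mathbb E\|\nabla F(x+\sqrt hZ)\|^2\le\|\nabla G(x)\|^2+h/\sigma^2.$$
This proves (2).

For the stated $h$, we have $R_h\le5R/4$ and $\tau^2\le3\sigma^2/2$, so $R_h\tau\sqrt d\le2\sigma^2rd$. Moreover, $\lambda^2/\sigma^2\ge\frac12((1+\alpha^2)^{-1}+\min\{r,\varepsilon^2\})$. The right side of (2) is therefore at most $16\varepsilon^2\sqrt{U/N}+\varepsilon^2/2$. Take $N=\lceil1024U\rceil$. □

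## B Proof of Section 4.2

Rescale so that $\nu=1$ and $x_0=0$. Then $\mu=1/\alpha\le1$ and $1\le\sigma\le\sqrt2$. Fix an even $n\in[d/3,d/2]$ and a slope $\gamma>0$ with
$$\gamma\le1/16,\qquad\gamma^4n\ge C_0^2\log n.\tag{4}$$
Here $C_0$ is a sufficiently large universal constant. The constants $c,C$ in Sections B.1–B.3 do not depend on $C_0$. We write $o(1)$ for a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters.

The hard losses have the form
$$f(\xi,y,w)=\|\xi\|+g(y,w),\qquad\xi\in\mathbb R^3,\quad y\in\mathbb R^n,$$
where $w$ collects the remaining coordinates. The term $\|\xi\|$ converts input noise into additive noise. Write $F=f_\sigma$, and call $s=\|y\|-\sigma\sqrt n$ the *level* of $y$. Fix a $C^1$ function $\phi$ with $|\phi|\le1$, $0\le\phi'\le1$, and $\phi'=1$ on $[-\frac12,\frac12]$.

### B.1 Two Lemmas

**Lemma 3.** *Let $\tau\in\{1,\sigma\}$, $y=x+\tau Z\in\mathbb R^n$, $\varrho=(\|x\|^2+\tau^2n)^{1/2}$ and $\Delta=\|y\|-\varrho$.*

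*(a) $\mathbb E\Delta^2\le4\tau^2$.*

*(b) For every bounded random variable $B$,*
$$\Big\|\mathbb E\Big[B\frac y{\|y\|}\Big]-(\mathbb EB)\frac x\varrho\Big\|\le\frac{3\|B\|_\infty}{\sqrt n}.$$

*(c) If $\tau=\sigma$ and $\bar s=\varrho-\sigma\sqrt n$, then*
$$s=\bar s+\Delta,\qquad\|x\|^2=\bar s(\bar s+2\sigma\sqrt n),\qquad\frac{\|x\|^2}{\varrho^2}\ge\frac{\bar s}{\bar s+\sigma\sqrt n}.$$

*(d) If $\tau=1$ and $t=s_++|\Delta|$, then $\|x\|^2\le\mu^2n+3\sqrt n\,t+t^2$. On the event $s\le6\sqrt n$, this is at most $\mu^2n+C\sqrt n(s_++1+\Delta^2)$.*

*Proof.* Part (a) follows from $|\Delta|\le|\|y\|^2-\varrho^2|/\varrho$ and $\operatorname{Var}\|y\|^2=4\tau^2\|x\|^2+2\tau^4n$. For (b), pair the identity
$$\frac y{\|y\|}-\frac x\varrho=\frac1\varrho\Big(\tau Z-\Delta\frac y{\|y\|}\Big)$$
with a fixed unit vector, and use (a) and $\varrho\ge\tau\sqrt n$. Part (c) is algebra. For (d), use $\|x\|^2=\varrho^2-n$ and $\varrho\le\sigma\sqrt n+t$. □

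The next lemma charges each query for the norm chosen by the attacker. The defender's noise, although its norm is about $\sqrt n$, contributes only a constant.

**Lemma 4.** *Let $\theta$ be uniform on $S^{n-1}$, $n\ge2$, and let $f_\theta=\|\xi\|+g_\theta(y,w)$. Let $E$ be a fixed set whose indicator depends only on $(\|y\|,w)$. Suppose that $g_\theta$ does not depend on $\theta$ outside $E$. On $E$, suppose that $g_\theta=\Gamma(\|y\|,w,\langle\theta,y\rangle)$, where $\Gamma$ is $C^1$ in its last argument and $|\partial_3\Gamma|\le\gamma$.*

*An attack makes $N$ queries, with $y$-parts $x_1,\dots,x_N$, and outputs vectors $u_1,\dots,u_M$ of norm at most one. Let $E_t$ be the event that the $t$-th perturbed query lies in $E$. Then*
$$\mathbb E\max_i\langle u_i,\theta\rangle^2\le\frac{C\log(2M)}n+\frac{C\gamma^2}{n^2}\sum_{t=1}^N\mathbb E\big[1+\|x_t\|^2\mathbb I_{E_t}\big].$$

*Proof.* Fix the attack's random seed.

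*The additive noise.* Let $\xi=\xi_0+v$ in $\mathbb R^3$, and let $\varphi$ be the standard normal density. The density of $\|\xi\|$ is
$$q(t)=\frac{t_+}{\|\xi_0\|}\big(\varphi(t-\|\xi_0\|)-\varphi(t+\|\xi_0\|)\big),$$
interpreted as a limit when $\xi_0=0$. It is $C^1$ on $\mathbb R$ with bounded derivative. For a test function $H$, Gaussian integration by parts gives
$$\mathbb EH'(\|\xi\|)=\mathbb E\Big[H(\|\xi\|)\,\frac{\langle v,\xi\rangle-2}{\|\xi\|}\Big].$$
Thus $-q'/q$ is the conditional expectation of the last fraction given $\|\xi\|$. Centered balls maximize Gaussian measure among balls of a given radius, so $\mathbb E\|\xi\|^{-2}\le\mathbb E\|v\|^{-2}=1$. Hence $\int q'^2/q\le(\sqrt3+2)^2<14$.

*One query.* Fix a query with $y$-part $x$. The reply has density $q_\theta(Y)=\mathbb E\,q(Y-g_\theta(y,w))$. If $P$ projects onto $\theta^\perp$, its spherical gradient in $\theta$ is
$$\nabla q_\theta(Y)=-\mathbb E\big[\mathbb I_E\,q'(Y-\Gamma)\,\partial_3\Gamma\;Py\big].$$
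Choose a unit vector $\zeta\perp\theta$ with $Px\in\mathbb R\zeta$. Negating the noise orthogonal to $\theta$ and $\zeta$ preserves its law, $\|y\|$ and $\langle\theta,y\rangle$. We may therefore replace $Py$ by $\langle\zeta,y\rangle\zeta$. By Cauchy–Schwarz,
$$\int\frac{\|\nabla q_\theta\|^2}{q_\theta}\le14\gamma^2\,\mathbb E[\mathbb I_E\langle\zeta,y\rangle^2]\le28\gamma^2\big(1+\|x\|^2\mathbb P(E)\big).$$
Also $\int\nabla q_\theta=0$. Let $\mathcal S$ be the spherical gradient of the log-likelihood of the whole transcript. It is a sum of martingale differences, so
$$\mathbb E\|\mathcal S\|^2\le28\gamma^2\sum_t\mathbb E[1+\|x_t\|^2\mathbb I_{E_t}].\tag{5}$$

*The output.* For a fixed transcript, put
$$k=2+\log M,\qquad\Phi(\theta)=\Big(\sum_i|\langle u_i,\theta\rangle|^k\Big)^{1/k}.$$
Let $V$ be the Euclidean gradient of $\Phi^2/2$. It is a Lipschitz vector field with $\langle V,\theta\rangle=\Phi^2$. Almost everywhere,
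$$DV\preceq(k-1)\Phi^{2-k}\sum_i|\langle u_i,\theta\rangle|^{k-2}u_iu_i^\top.$$
(If all $u_i$ vanish, then $V=0$.) Hölder's inequality and $M^{1/k}\le3$ give $\|V\|\le3\Phi$ and $\operatorname{tr}(P\,DV\,P)\le9k$.

The spherical divergence of $PV$ is $\operatorname{tr}(P\,DV\,P)-(n-1)\langle V,\theta\rangle$. Integrate it by parts against the likelihood, and then integrate over transcripts. This yields
$$(n-1)\mathbb E\Phi^2\le9k+\mathbb E\langle V,\mathcal S\rangle\le9k+3\big(\mathbb E\Phi^2\;\mathbb E\|\mathcal S\|^2\big)^{1/2}.$$
Solve for $\mathbb E\Phi^2$ and use (5). □

### B.2 The Small-Gap Case

**Proposition 1.** *Assume (4) and $C_0\le D\le\gamma^2\sqrt n$. There is a distribution on 9-Lipschitz losses with $F(0)-\inf f\le3D$ such that every attack making*
$$Q\le\frac{cD\sqrt n}{\gamma^4(\mu^2+D/\sqrt n)}$$
*queries has $\|\nabla F(\hat x)\|\ge\gamma/4$ with probability at least $1/2$.*

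*Proof.* **Construction.** Split $\mathbb R^n$ into two coordinate blocks of dimension $n/2$. For $j\ge0$, draw $\theta_j$ independently and uniformly from the unit sphere of block $j\bmod2$.

Put $t_j=2^jD$. Let $\chi_j$ be continuous, constant on $(-\infty,t_0]$, and linear between consecutive nodes, with $\chi_j(t_i)=\mathbb I\{i=j\}$. These functions sum to one. At any level at most two are positive, and they are consecutive. Define
$$g(y)=4s_+-\sum_{j\ge0}\chi_j(s)\,t_j\,\phi\big(\gamma\langle\theta_j,y\rangle/t_j\big).$$
Holding the inner products fixed, $\partial_sg\in[1,7]$ for almost every $s>0$, and $\partial_sg=0$ for $s<0$. Thus $f$ is 9-Lipschitz. Since $\sum_j\chi_j(s)t_j=\max\{D,s\}$, we have $-D\le g\le D+5s_+$. Lemma 3(a) now gives the gap bound.

**Stationarity requires correlation.** Put
$$\mathcal J=\{j:t_j\le128\gamma^2\sqrt n\},\qquad\rho_j^2=\frac{t_j}{512\gamma^2\sqrt n}.$$
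Consider a point whose $y$-part $x$ satisfies
$$|\langle\theta_j,x\rangle|\le\rho_j\|x\|\quad\text{for all }j\in\mathcal J.\tag{6}$$
We show that $\|\nabla F\|\ge\gamma/4$ there. With $y=x+\sigma Z$, Lemma 3(b) gives
$$\Big\|\nabla_yF-\beta\frac x\varrho+\gamma\sum_jb_j\theta_j\Big\|\le\frac{21}{\sqrt n}=o(1)\gamma,\tag{7}$$
where $\beta=\mathbb E\partial_sg$ and $b_j=\mathbb E[\chi_j(s)\phi'(\gamma\langle\theta_j,y\rangle/t_j)]$. The $b_j$ are nonnegative and sum to at most one.

If $\bar s\ge64\gamma^2\sqrt n$, Lemma 3(a,c) gives $\beta\ge\mathbb P(s>0)\ge1/2$ and $\|x\|/\varrho\ge5\gamma$. Then (7) gives $\|\nabla_yF\|\ge\gamma$.

Otherwise, each $j$ with $\chi_j(\bar s)>0$ belongs to $\mathcal J$ and satisfies $\bar s\le2t_j$. For such $j$, Lemma 3(c) gives $\|x\|^2\le8t_j\sqrt n$, so (6) implies $\gamma|\langle\theta_j,x\rangle|\le t_j/8$. By Chebyshev's inequality, the corresponding $\phi'$ equals one except with probability $C/D^2$. Consequently,
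$$\sum_j|b_j-\chi_j(\bar s)|\le2\,\mathbb E|\Delta|/D+C/D^2=o(1).$$
Let $\bar\theta=\sum_j\chi_j(\bar s)\theta_j$. Consecutive directions are orthogonal, so $\|\bar\theta\|^2\ge1/2$. Since $\rho_j\le1/2$ on $\mathcal J$, we also have $|\langle\bar\theta,x\rangle|\le\|x\|/2$. Thus $\bar\theta$ is at distance at least $1/2$ from $\mathbb Rx$. By (7), $\|\nabla_yF\|\ge(\frac12-o(1))\gamma\ge\gamma/4$.

**Correlation is expensive.** For $j\in\mathcal J$, condition on all other directions. Apply Lemma 4 to the block containing $\theta_j$, with $M=1$ and $E=\{\chi_j(s)>0\}$. The other block is treated as part of $w$. The hypothesis holds because no other direction in the same block is active on $E$.

On this set, $s\le2t_j\le\sqrt n$. At most two such sets contain any point. Lemma 3(a,d) therefore gives, for every query with $y$-part $x$,
$$\sum_{j\in\mathcal J}\frac{\|x\|^2\,\mathbb P(\chi_j(s)>0)}{t_j}\le\frac{2\mu^2n}D+C\sqrt n.$$
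Apply Markov's inequality to the normalized $y$-part of the output and sum over $j$, using $\sum_jt_j^{-1}\le2/D$. The probability that (6) fails is at most
$$\frac C{\sqrt n}+\frac{CQ\gamma^4}{n^{3/2}}\Big(\frac{\mu^2n}D+\sqrt n\Big).$$
For the stated $Q$, this is at most $1/2$. □

### B.3 The Large-Gap Case

Put
$$p=\mu^2+\gamma^2\le2,\qquad S=p\sqrt n,\qquad b=\sqrt{pn},\qquad A=\gamma b.$$
By (4), $S\ge C_0\sqrt{\log n}$, $b^2=S\sqrt n$ and $A\ge C_0$. Also $A/S=\gamma/\sqrt p\le1$.

**Proposition 2.** *Assume (4), and let $m$ be an integer with $1\le m\le\gamma^{-2}$. There is a distribution on $C$-Lipschitz losses with $F(0)-\inf f\le CmA$ such that every attack making at most $cmn/(\gamma^2p)$ queries has $\|\nabla F(\hat x)\|\ge c\gamma$ with probability at least $1/2$.*

*Proof.* **Construction.** Let $k=\lceil n^{1/4}\rceil$, and use $m$ blocks $w_1,\dots,w_m\in\mathbb R^k$. They fit in $\mathbb R^d$ because $m\le\sqrt n$. Draw independent uniform *keys* $\theta_j\in S^{n-1}$ and *locks* $a_j\in S^{k-1}$. Finding key $j$ will expose a slope toward lock $j$, and reaching that lock will expose key $j+1$. Write
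$$z_j=\langle\theta_j,y\rangle/b,\qquad\omega_j=w_j/b,\qquad\ell_j=\|\omega_j-a_j\|,\qquad\ell_0=0.$$

Let $\Lambda_{u,v}$ equal one on $(-\infty,u]$ and zero on $[v,\infty)$, and be linear in between. Fix a $C^1$ function $\psi:\mathbb R\to[0,1]$ that is zero for $|z|\le1/400$ and one for $|z|\ge1/200$. Put $\kappa=1/(4\|\psi'\|_\infty)\le1/1600$. Define
$$\begin{aligned}
H_j&=\Lambda_{0.1,0.2}(\ell_{j-1})\,\Lambda_{0,0.5}(\ell_j),\\
\pi_j&=\Lambda_{0.1,0.2}\big(\max_{0\le i<j}\ell_i\big)\,\big(1-\Lambda_{0.2,0.3}(\ell_j)\big),\\
T_j&=\Lambda_{2,3}(s/S)\,\big[-\phi(z_j)+\kappa\psi(z_j)(\ell_j-\|\omega_j\|)\big],\\
g&=A\Big[\frac{20s_+}S+\sum_{j=1}^m\big(\kappa\|\omega_j\|-43H_j+\pi_jT_j\big)\Big].
\end{aligned}$$

The following properties are immediate, with derivatives understood almost everywhere.

- At most one $\pi_j$ is positive, and $|T_j|\le2$. Hence $\sum_j\pi_jT_j$ is 41-Lipschitz in $\omega$.
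- The sum $\sum_jH_j$ is nonincreasing and 12-Lipschitz in each $\ell_i$. Hence $\|\nabla_{w_i}g\|\le C\gamma$ for each $i$.
- We have $|\partial_{z_j}T_j|\le5/4$. If $s\le2S$ and $|z_j|\le1/2$, then $\partial_{z_j}T_j\le-3/4$.
- We have $\partial_sg\in[18,22]\cdot\gamma/\sqrt p$ for $s>0$, and $\partial_sg=0$ for $s<0$.

Since $\gamma\sqrt m\le1$, the loss is $C$-Lipschitz. Moreover, $g\ge-A(43m+2)$ and
$$F(0)\le\sqrt6+A\big(C/S+m\sigma\sqrt k/b+2\big)\le CmA.$$

**Stationarity requires the last lock.** Consider a point with $y$-part $x$, and use bars for the values of $z_j,\omega_j,\ell_j$ there. Let $\bar s$ be as in Lemma 3(c). Suppose $\bar\ell_m\ge1/2$, and let $j$ be the first index with $\bar\ell_j>0.05$.

Perturb the point by $\sigma Z$. By Lemma 3(a) and Gaussian concentration, the event
$$\mathcal G=\Big\{\max_i\|\omega_i-\bar\omega_i\|\le0.01,\quad|z_j-\bar z_j|<\tfrac1{200},\quad|s-\bar s|<S\Big\}$$
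has probability $1-o(1)$. For the first condition we used $b^2\ge C_0\sqrt n$, $k\le2n^{1/4}$ and $m\le\sqrt n$.

Let $\zeta$ be the unit vector along $\bar\omega_j-a_j$ in block $j$. On $\mathcal G$, we have $\ell_i\le0.06$ for $i<j$, and
$$\langle\zeta,\nabla_{\omega_j}\ell_j\rangle\ge\frac{\bar\ell_j-0.01}{\bar\ell_j+0.01}\ge\frac23.$$
With $\beta=\mathbb E\partial_sg$, Lemma 3(b) gives
$$\Big\|\nabla_yF-\beta\frac x\varrho-\gamma\,\mathbb E\sum_i\pi_i(\partial_{z_i}T_i)\theta_i\Big\|\le\frac{66\gamma}b=o(1)\gamma.\tag{8}$$
There are four cases. In the last three, $\pi_j=1$ on $\mathcal G$.

1. *$\bar\ell_j\le0.4$.* On $\mathcal G$, $\langle\zeta,\nabla_{w_j}g\rangle\ge\gamma(43\cdot2\cdot\frac23-42)\ge\gamma$. Hence $\|\nabla F\|\ge(1-o(1))\gamma$.
2. *$\bar\ell_j>0.4$ and $\bar s\ge S$.* Here $\beta\ge9\gamma/\sqrt p$, and $\|x\|/\varrho\ge\sqrt p/2$ by Lemma 3(c). Then (8) gives $\|\nabla F\|\ge(\frac92-\frac54-o(1))\gamma$.
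3. *$\bar\ell_j>0.4$, $\bar s<S$ and $|\bar z_j|\le0.01$.* Here $|\beta\langle\theta_j,x\rangle|/\varrho\le0.22\gamma$. Then (8) gives $\langle\theta_j,\nabla_yF\rangle\le(0.22-0.75+o(1))\gamma$.
4. *$\bar\ell_j>0.4$, $\bar s<S$ and $|\bar z_j|>0.01$.* On $\mathcal G$, the terms of $g/A$ that vary with $\omega_j$ reduce to $\kappa\ell_j-43\sum_iH_i$. Hence $\langle\zeta,\nabla_{w_j}F\rangle\ge(2\kappa/3-o(1))\gamma$.

In every case,
$$\bar\ell_m\ge1/2\quad\Longrightarrow\quad\|\nabla F\|\ge\kappa\gamma/2.\tag{9}$$

**A staged oracle.** Define
$$g_j=A\Big[\frac{20s_+}S+\kappa\sum_{i\le m}\|\omega_i\|+\sum_{i<j}(\pi_iT_i-43H_i)+\Lambda_{0.1,0.2}\big(\max_{0\le i<j}\ell_i\big)T_j\Big].$$
Then $g=g_j$ wherever $\ell_i\ge1/2$ for all $i\ge j$.

Say that a perturbed query *hits* key $j$ if $s<3S$ and $|z_j|>1/400$. Let $g_j^\circ$ be $g_j$ with $\psi$ replaced by zero in $T_j$ only. It agrees with $g_j$ except at hits, and it involves only $\theta_{\le j}$ and $a_{<j}$.

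Put $N=\lceil c_1n/(\gamma^2p)\rceil\le n^2$, where $c_1$ is a small constant. In stage $j=1,\dots,m$, answer queries using $\|\xi\|+g_j$. End the stage after its first hit or after $N$ queries, whichever comes first. Once the attack has produced its output, append dummy queries until all stages end.

**Most stages are long.** The history before stage $j$ is independent of $\theta_j$. Condition on that history and on $\theta_{<j},a_{<j}$. Run the attack for $N$ queries against $\|\xi\|+g_j^\circ$. This run has the same perturbed queries as stage $j$, up to and including the first hit.

Apply Lemma 4 with $E=\{s<3S,\ \max_{i<j}\ell_i<0.2\}$. Its hypothesis holds because $\pi_i=0$ on $E$ for every $i<j$. Lemma 3(a,d) gives $\mathbb E[\|x_t\|^2\mathbb I_{E_t}]\le Cb^2$. Taking $u_t=x_t/\|x_t\|$, with $0/0=0$, we obtain
$$\mathbb E\max_{t\le N}\langle u_t,\theta_j\rangle^2\le\frac{C\log(2N)}n+\frac{C\gamma^2pN}n\le o(1)+Cc_1.\tag{10}$$

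Let $v_t$ be the noise added to $x_t$. Since $S\ge C_0\sqrt{\log n}$, concentration shows that, with probability $1-o(1)$, all $N$ queries have $|\Delta|\le S$ and $|\langle\theta_j,v_t\rangle|\le b/800$. At a hit, Lemma 3(d) then gives
$$\|x_t\|^2\le\mu^2n+12S\sqrt n+16S^2\le49b^2.$$
A hit also gives $|\langle\theta_j,x_t\rangle|\ge b/800$, so $|\langle u_t,\theta_j\rangle|\ge1/5600$. By (10), for small $c_1$, each stage contains a hit with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, fewer than $m/2$ stages contain hits. The stages then last more than $mN/2$ queries in total.

**Returning to the true oracle.** The perturbed queries in stages $1,\dots,i$ are independent of $a_i$. Indeed, the first reply that can involve $a_i$ is the last reply of stage $i$. For the same reason, the event that the output precedes that reply in stage $m$, and the output on this event, do not depend on $a_m$.

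For fixed $\omega$, the inequality $\|\omega-a_i\|<1/2$ forces $\langle a_i,\omega\rangle>\frac{\sqrt3}2\|\omega\|$. For a unit vector $u$ and $t\ge0$, the spherical cap bound [19] states that $\mathbb P(\langle a_i,u\rangle\ge t)\le e^{-kt^2/2}$. Therefore, except with probability $(m^2N+1)e^{-3k/8}\le1/4$, both of the following hold:

- In every stage $j$, all perturbed queries satisfy $\ell_i\ge1/2$ for all $i\ge j$. The staged replies thus equal the true replies.
- An output produced before stage $m$ ends satisfies $\ell_m\ge1/2$.

With probability at least $1/2$, an attack making at most $mN/2$ queries to the true oracle therefore outputs a point covered by (9). □

### B.4 Proof of Theorem 2

Take $L=1$. Divide the losses in Propositions 1 and 2 by a common universal constant. They become 1-Lipschitz, with gaps at most $D$ and $mA$, respectively. Their gradient lower bounds become $c_2\gamma$ for a universal $c_2\in(0,1)$.

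Set $\gamma=2\varepsilon/c_2$. For suitable constants, (3) implies (4). An attack within either query budget has $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$ on average over the corresponding distribution. It therefore fails Definition 2 on some fixed loss.

Apply Proposition 1 with $D=\min\{R,\gamma^2\sqrt n\}$. By (3) and (4), $D\ge C_0$. Since $D\asymp\sqrt d\min\{r,\varepsilon^2\}$ and $\mu^2\asymp(1+\alpha^2)^{-1}$,
$$Q^*\ge cU\min\{1,\varepsilon^2/r\}.\tag{11}$$
This proves the theorem for $r\le\varepsilon^2$.

Now let $r>\varepsilon^2$. Then $U\asymp dr/(\varepsilon^4p)$ and $R/A\asymp r/(\varepsilon\sqrt p)$. If $R<A$, then $\varepsilon^2/r\ge c\varepsilon/\sqrt p$, and (11) gives $Q^*\ge cU\varepsilon/\sqrt p$.

If $R\ge A$, take $m=\lfloor\min\{R/A,\gamma^{-2}\}\rfloor$. Since $r\le1$ and $\sqrt p\ge\varepsilon$, we have $m\asymp r/(\varepsilon\sqrt p)$. Proposition 2 gives
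$$Q^*\ge\frac{c\,d\,r}{\varepsilon^3p^{3/2}}\asymp U\frac\varepsilon{\sqrt p}.$$
Finally, $\varepsilon/\sqrt p\asymp\min\{1,\alpha\varepsilon\}$. Combining this with (11) proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. □
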